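\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noadjust]{cite}

\newtheorem{Def}{Definition}
\newtheorem{Rema}{Remark}
\newtheorem{Coro}{Corollary}
\newtheorem{Propos}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newenvironment{Pro}{\par{\it Proof:}\;}{\hfill$\blacksquare$\par\vspace{5pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{Lossless Order Reduction for Spectrahedral Shadows: Sums of $N$ Ellipses in Size $N^{1/2+o(1)}$, with Applications to Reachability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard spectrahedral shadow for a Minkowski sum of $N$ ellipsoids has size proportional to $N$, and order reduction methods lower this size by enlarging the set. We show that size $N^{1/2+o(1)}$ can be reached without changing the set in three cases. The first is every sum of $N$ ellipses in the plane. The second is sums of ellipsoids of bounded axis ratio in a fixed dimension. The third is the $N$-step reachable sets of a fixed time-invariant linear system with an ellipsoidal input set, under a spectral condition. This condition holds for real spectra, for input matrices of full row rank, and for almost every system with at least two inputs. The exponent $1/2$ is optimal whenever the summands have dimension at least two and no two are homothetic. The construction uses sets of integers without arithmetic progressions, and also gives size $N^{1/2+o(1)}$ for every convex $N$-gon. In contrast, we give a three-dimensional set-membership estimation problem whose exact estimate after $N$ steps needs size at least $N$.
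\end{abstract}

\section{Introduction}

Reachability analysis (RA) and set-based state estimation (SE) add one Minkowski summand at each time step. The description of the set therefore grows with the horizon, and it is usually shortened by passing to a larger set \cite{kurzhanski, girard}. Wang, Qiu, Yao and Lam \cite{wang} proposed spectrahedral shadows for these tasks because the required set operations are then exact. Their formula for the Minkowski sum adds the sizes of the linear matrix inequalities (LMIs), so $N$ ellipsoids in $\R^n$ lead to size $N(n+1)$. Their order reductions are outer approximations, and they leave less conservative ones for future work. This raises a basic question: how far can the size be reduced with no conservatism at all?

\subsection{Existing Bounds for Exact Representations}

The least size of an exact representation is studied under the name positive semidefinite rank \cite{gpt}. Sublinear bounds are known for polygons. Regular $N$-gons have size $\Oh(\log N)$ \cite{bental}, and $N$-gons inscribed in a circle have size $\Oh(\sqrt N)$ \cite{kwan}. For arbitrary $N$-gons, the best bound known to us is Shitov's $\Oh(N^{2/3})$ \cite{shitov}. All three bounds use polyhedral lifts. Generic $N$-gons need size $\Omega(N^{1/4})$ \cite{grt}.

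Less is known for curved sets. A Euclidean ball in $\R^N$ has size about $2\sqrt N$, obtained by arranging the coordinates in a matrix, and this is optimal \cite{li}. That device handles one fixed quadratic inequality, whereas a sum of $N$ ellipsoids involves $N$ of them. The support function of such a sum typically has algebraic degree $2^N$, as for the $N$-ellipse \cite{nie}, and a theorem of Fawzi and Safey El Din \cite{fawzi} then gives the lower bound $\Omega(\sqrt N)$. We know of no earlier $o(N)$ upper bound, even for ellipses in the plane.

\subsection{Overview}

We show that the lower bound has the right exponent in the following cases. The notation $\Os(\cdot)$ hides a factor $\exp(\Oh(\sqrt{\log N}))=N^{o(1)}$.
\begin{enumerate}
\item Section \ref{sec:pack} develops a method for placing $N$ quadratic constraints in one LMI of size $\Os(\sqrt N)$. It applies when their Lagrange multipliers satisfy a coarse regularity condition.
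\item Section \ref{sec:sums} proves that \emph{every} sum of $N$ ellipses in the plane has size $\Os(\sqrt N)$, uniformly in the data (Theorem \ref{thm:plane}). The bound also holds for all convex $N$-gons, and for ellipsoids of bounded axis ratio in a fixed dimension. Lower bounds are given for non-homothetic summands of dimension at least two.
\item Section \ref{sec:lti} proves the same upper bound for time-invariant systems with ellipsoidal inputs under a spectral condition (Theorem \ref{thm:lti}). For almost every system with at least two states and two inputs, and a polytopic initial set, the least size of the $N$-step reachable set is $N^{1/2+o(1)}$.
\item Section \ref{sec:se} shows that SE behaves differently. For one fixed system in $\R^3$, the linear growth in \cite{wang} is unavoidable.
\end{enumerate}
The constructions first approximate the multipliers by vectors from low-dimensional families, and then cancel the error exactly. The cancellation uses the Ruzsa--Szemer\'edi configuration \cite{ruzsa}, which lets a product of matrices of order $\Os(\sqrt N)$ contain $N$ independent scalar products. This phenomenon is known from the theory of matrix multiplication \cite{strassen, coppersmith}.

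\section{Preliminaries}

\subsection{Notations}

The symmetric matrices of order $s$ form the space $\mathbb{S}^s$, with positive semidefinite cone $\mathbb{S}^s_+$. The Euclidean norm is $\|\cdot\|$, and $\oplus$ is the Minkowski sum. Products, quotients, powers, maxima and inequalities of vectors in $\R^N$ are entrywise, with $0/0=0$. The indicator vector of an index set $T$ is $\mathbf{1}_T$. Throughout, $N\geq2$, and $\Os(f)$ denotes a quantity bounded by $f\exp(C\sqrt{\log N})$ with $C$ independent of $N$. Each result states what $C$ may depend on.

\subsection{Set Representations}

\subsubsection{Spectrahedral shadow} Following \cite{wang}, a representation of $\mathcal S\subset\R^n$ with \emph{size} $s$ and \emph{lifted dimension} $m$ is a formula
\[
\mathcal S=\Big\{x:\exists\,y\in\R^m,\ \varLambda+\sum_{i=1}^n x_iA_i+\sum_{i=1}^m y_iB_i\succeq0\Big\}
\]
with matrices in $\mathbb{S}^s$. We write $s(\mathcal S)$ for the least size. Translation preserves the size, a linear map into $\R^n$ adds at most $2n$, and sizes add under Minkowski sums and intersections \cite[Section III-A]{wang}.

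\subsubsection{Ellipsoid} An \emph{ellipsoid} is a translate of $\mathcal E(G)=\{Gw:\|w\|\leq1\}$ with $G\in\R^{n\times n}$. We allow singular $G$, so segments are included. For invertible $G$, the \emph{axis ratio} is the condition number of $G$. Two ellipsoids are \emph{homothetic} if their matrices $GG^T$ are positive multiples of each other. The \emph{weight vector} of $\mathcal E(G_1)\oplus\dots\oplus\mathcal E(G_N)$ in direction $z$ is
\[
\lambda(z)=(\|G_1^Tz\|,\dots,\|G_N^Tz\|).
\]
Its entries add up to the support function of the sum. The vectors $\lambda(z)^2$ span a space of dimension at most $n(n+1)/2$.

\subsection{Known Results}

\begin{Lem}\label{lem:known}
The following statements hold.
\begin{enumerate}
\item (Behrend \cite{behrend}) For $b\geq2$ there are positive integers $t_1,\dots,t_b\leq b\exp(\Oh(\sqrt{\log b}))$ such that $t_\alpha+t_{\alpha'}=2t_{\alpha''}$ only if $\alpha=\alpha'=\alpha''$.
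\item (Bernstein, see \cite[Theorem 8.2]{trefethen}) Let $\varphi$ be real on $[-1,1]$, and analytic with $|\varphi|\leq H$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$. Some real polynomial of degree at most $g$ is within $2H\varrho^{-g}/(\varrho-1)$ of $\varphi$ on $[-1,1]$.
\item (Mendel and Naor \cite{mendel}) Let $0<\epsilon<1$. Every metric space $(X,d)$ with $N$ points has a subset $Y$ with $|Y|\geq N^{1-\epsilon}$ that carries an ultrametric $d_Y$ with $d\leq d_Y\leq(128/\epsilon)d$.
\item (Fawzi and Safey El Din \cite{fawzi}) Let $\mathcal S$ be a compact spectrahedral shadow with the origin in its interior. Let $d$ be the least degree of a nonzero polynomial vanishing on the boundary of its polar. Then $s(\mathcal S)\geq\sqrt{\log d}$.
\item (\cite[Theorem 14.16]{basu}) A block of $k$ existential quantifiers over polynomial inequalities of degree at most $d$, where $d\geq2$, can be eliminated using polynomials of degree $d^{\Oh(k)}$.
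\item (Sturm \cite{sturm}) Let an affine subspace $\mathcal L\subset\mathbb{S}^s$ meet $\mathbb{S}^s_+$. For $Y$ in a bounded subset of $\mathbb{S}^s_+$,
\[
\mathrm{dist}(Y,\mathcal L\cap\mathbb{S}^s_+)=\Oh\big(\mathrm{dist}(Y,\mathcal L)^{2^{-s}}\big).
\]
\end{enumerate}
\end{Lem}

\section{Packed Spectrahedral Shadows}\label{sec:pack}

\subsection{Packings}

\begin{Def}[Packing]
A \emph{packing} of format $r\times c$ is a linear map $M:\R^N\to\R^{r\times c}$. It \emph{packs} a vector $\lambda\in\R^N_+$ if there is $Z\in\mathbb{S}^c_+$ such that
\begin{equation}\label{eq:pack}
\tr\big(M(w)ZM(w)^T\big)=\sum_{k=1}^N\lambda_kw_k^2,\quad\forall\,w\in\R^N.
\end{equation}
It packs a set of vectors if it packs each member.
\end{Def}

The vectors packed by $M$ form a convex cone. If $M_1$ packs $\lambda^1$ and $M_2$ packs $\lambda^2$, then the concatenation $[M_1\;M_2]$, padded with zero rows, packs $\lambda^1+\lambda^2$ by a block diagonal $Z$.

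It is classical that a sum of ellipsoids is an intersection of outer ellipsoids indexed by weights \cite{kurzhanski}. A packing imposes all of these outer bounds with one LMI.

\begin{Propos}[Conversion from packings]\label{prop:conv}
Let $\mathcal S=\mathcal E(G_1)\oplus\dots\oplus\mathcal E(G_N)\subset\R^n$. Suppose that a packing of format $r\times c$ packs $\lambda(z)$ for a dense set of $z\in\R^n$. Then $\mathcal S$ has a representation with size $nr+c+2n$ and lifted dimension at most $nN+c^2$.
\end{Propos}

\begin{Pro}
For $u=(u_1,\dots,u_N)\in(\R^n)^N$, let $u^{(i)}\in\R^N$ list the $i$-th coordinates of the $u_k$. Stack $M(u^{(1)}),\dots,M(u^{(n)})$ vertically to obtain $\hat M(u)$. Let $\mathcal Y\subset\mathbb{S}^c$ be the affine hull of the matrices $\hat M(u)^T\hat M(u)$ for which all $\|u_k\|=1$. Define
\begin{equation}\label{eq:lmi}
\mathcal S'=\Big\{\sum_kG_ku_k:\ \exists\,Y\in\mathcal Y,\
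\begin{bmatrix}I&\hat M(u)\\ \hat M(u)^T&Y\end{bmatrix}\succeq0\Big\}.
\end{equation}
This set is convex and contains every $\sum_kG_ku_k$ with unit vectors $u_k$. Hence $\mathcal S\subseteq\mathcal S'$.

Conversely, let $(u,Y)$ be feasible and $x=\sum_kG_ku_k$. Let $\lambda=\lambda(z)$ be packed by means of $Z$. By \eqref{eq:pack}, $\tr(Z\,\cdot)$ equals $\sum_k\lambda_k$ on the generators of $\mathcal Y$, and therefore on $\mathcal Y$. Since $Y\succeq\hat M(u)^T\hat M(u)$, we get $\sum_k\lambda_k\|u_k\|^2\leq\sum_k\lambda_k$. Thus
\[
z^Tx\leq\sum_k\lambda_k\|u_k\|\leq\sum_k\lambda_k\frac{1+\|u_k\|^2}{2}\leq\sum_k\lambda_k(z).
\]
By continuity the outer inequality holds for all $z$, so $x\in\mathcal S$.

\textit{Size:} The LMI in \eqref{eq:lmi} has size $nr+c$. The equation $x=\sum_kG_ku_k$ takes $2n$ more diagonal entries. The lifted variables are $u$ and affine coordinates on $\mathcal Y$.
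\end{Pro}

\subsection{Two Basic Packings}

\begin{Lem}[Low-dimensional packing]\label{lem:low}
Let $\nu\in\R^N_+$ have at most $b$ nonzero entries, and let $V\subset\R^N$ be a subspace. The set $\{\nu v^2:v\in V\}$ is packed in format $b\times\dim V$. In particular, $\nu$ itself is packed in format $b\times1$.
\end{Lem}

\begin{Pro}
Index the rows by the support of $\nu$. For each member $v^i$ of a basis of $V$, take the column $\sqrt\nu\,v^iw$. If $v=\sum_ia_iv^i$, take $Z=aa^T$.
\end{Pro}

The second packing allows all $N$ weights to vary independently.

\begin{Lem}[Progression-free packing]\label{lem:rs}
Let $b\geq2$, let the indices be partitioned into at most $b$ blocks with at most $b$ elements each, and fix $\omega\in\R^N_+$. The set of all vectors $\omega(\mathbf{1}+e)$ with
\begin{equation}\label{eq:e}
\sum_{\text{blocks }\alpha}\ \max_{k\in\alpha}|e_k|\leq1
\end{equation}
is packed with $b$ rows and $b\exp(\Oh(\sqrt{\log b}))$ columns.
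\end{Lem}

\begin{Pro}
Replacing $w$ by $\sqrt\omega\,w$ reduces the claim to $\omega=\mathbf{1}$. Label each index by $(\alpha,\beta)\in\{1,\dots,b\}^2$, where $\alpha$ is its block. Set $w_{\alpha\beta}=e_{\alpha\beta}=0$ for unused labels. Take $t_1,\dots,t_b$ from Lemma \ref{lem:known}.1 and put $q=b+2\max_\alpha t_\alpha$. Define $M_1,M_2\in\R^{b\times q}$ and $E\in\R^{q\times q}$ by
\begin{gather*}
(M_1)_{[\beta,\,\beta+t_\alpha]}=(M_2)_{[\beta,\,\beta+2t_\alpha]}=w_{\alpha\beta},\\
E_{[\beta+t_\alpha,\,\beta+2t_\alpha]}=e_{\alpha\beta},
\end{gather*}
with zeros elsewhere. In each matrix, different labels occupy different positions.

Row $\beta'$ contributes to the entry $[\beta+t_\alpha,\beta+2t_\alpha]$ of $M_1^TM_2$ only if
\[
\beta'+t_{\alpha'}=\beta+t_\alpha,\qquad\beta'+2t_{\alpha''}=\beta+2t_\alpha
\]
for some $\alpha',\alpha''$. Subtraction gives $t_\alpha+t_{\alpha'}=2t_{\alpha''}$. So $\alpha=\alpha'=\alpha''$ and $\beta'=\beta$, and the entry equals $w_{\alpha\beta}^2$. It follows that
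\[
M=[M_1\;M_2],\qquad Z=\frac12\begin{bmatrix}I&E\\E^T&I\end{bmatrix}
\]
satisfy \eqref{eq:pack} with $\lambda=\mathbf{1}+e$. The entries of $E$ from one block lie in distinct rows and distinct columns. Hence the spectral norm of $E$ is at most the sum in \eqref{eq:e}, and $Z\succeq0$.
\end{Pro}

We will use \eqref{eq:e} in two ways. It allows a relative error of $1/b$ on all blocks, and it allows an arbitrary decrease of the weights on one block.

\subsection{Regular Families of Weights}

The next condition concerns only the orders of magnitude of the weights.

\begin{Def}[Regularity]\label{def:reg}
Let $L\geq2$ be an integer. A set $\mathcal W\subset\R^N_+$ is \emph{$L$-regular} if there are vectors $\omega^1,\dots,\omega^L\in\R^N_+$ and a partition of the indices into at most $L\sqrt N$ blocks, each with at most $L\sqrt N$ elements, with the following property. For each $\lambda\in\mathcal W$, one can declare at most $L$ blocks \emph{exceptional}, and the others \emph{ordinary}, so that:
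\begin{enumerate}
\item[(R1)] For each ordinary block there are $j$ and $\mu\geq0$ with $\mu\omega^j\leq\lambda\leq L\mu\omega^j$ on that block.
\item[(R2)] There are $\mu_1,\dots,\mu_L\geq0$ such that $\lambda\leq\sum_j\mu_j\omega^j$ on all blocks, and $\mu_j\omega^j\leq L\lambda$ on the ordinary blocks for every $j$.
\end{enumerate}
\end{Def}

Regularity is preserved if all members of $\mathcal W$ are multiplied by one fixed positive vector, or individually by positive scalars. The two kinds of blocks resemble the near and far fields of the fast multipole method \cite{greengard}.

\begin{Propos}[Packing of regular weights]\label{prop:reg}
Let $\mathcal W$ be $L$-regular with $L=\Os(1)$, and let $\{\lambda^2:\lambda\in\mathcal W\}$ span a space of dimension at most $D$. Then $\mathcal W$ is packed with $\Os(\sqrt N)$ rows and columns. The constant depends only on $D$ and on the constant in the bound for $L$.
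\end{Propos}

\begin{Pro}
Put $b=\lceil L\sqrt N\rceil$ and $\ell=\lceil\log_2b\rceil$. Choose a prime $p$ between $6L^4\ell$ and $12L^4\ell$. As in the superimposed codes of \cite{kautz}, assign to the blocks $\alpha$ distinct polynomials $f_\alpha$ over $\mathbb F_p$ of degree at most $\ell$. Consider the $p^2$ sets of blocks
\[
T_{a,a'}=\{\alpha:f_\alpha(a)=a'\},\qquad a,a'\in\mathbb F_p,
\]
counted with multiplicity and identified with their sets of indices. Each block lies in $p$ of them, and two different blocks lie together in at most $\ell$. Let $M'$ be the concatenation of the packings of Lemma \ref{lem:rs} for all vectors $\omega^j\mathbf{1}_T$, where $T$ ranges over these sets.

Fix $\lambda\in\mathcal W$, and put $\Omega=\sum_j\mu_j\omega^j$ with $\mu_j$ from (R2). For a block $\alpha$, let $\mathcal T(\alpha)$ consist of the sets $T$ that contain $\alpha$ and no exceptional block other than possibly $\alpha$. Then $|\mathcal T(\alpha)|\geq p-L\ell\geq p/2$. We decompose $\lambda$ in three steps.

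\textit{Step 1 (exceptional blocks).} Let $\alpha$ be exceptional and $T\in\mathcal T(\alpha)$. Set $e=\lambda/\Omega-\mathbf{1}$ on $\alpha$ and $e=0$ elsewhere. This satisfies \eqref{eq:e}. Summing over $j$ with coefficients $\mu_j$ shows that $M'$ packs $\Omega\mathbf{1}_T(\mathbf{1}+e)$. This vector equals $\lambda$ on $\alpha$, equals $\Omega$ on the other blocks of $T$, and vanishes elsewhere.

Average it over $T\in\mathcal T(\alpha)$, and sum over the exceptional $\alpha$. The result $\lambda'$ is packed by $M'$ and equals $\lambda$ on all exceptional blocks. On each ordinary block it is a scalar multiple of $\Omega$, with a factor in $[0,2L\ell/p]$.

\textit{Step 2 (a reserve for errors).} Let $\mathcal T_0$ consist of the sets $T$ that contain no exceptional block, and put
\[
\lambda''=p^{-2}\sum_{T\in\mathcal T_0}\Omega\mathbf{1}_T.
\]
We claim that $M'$ packs $\lambda''+h$ whenever $h$ is supported on the ordinary blocks and
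\begin{equation}\label{eq:h}
|h|\leq\Omega/(p^2b).
\end{equation}
Indeed, assign each ordinary block to one $T\in\mathcal T_0$ that contains it. For each $T$, set $e^T=p^2h/\Omega$ on the blocks assigned to $T$, and $e^T=0$ elsewhere. Each $e^T$ satisfies \eqref{eq:e}, and $\lambda''+h=p^{-2}\sum_{T\in\mathcal T_0}\Omega\mathbf{1}_T(\mathbf{1}+e^T)$.

\textit{Step 3 (ordinary blocks).} The remainder $\lambda-\lambda'-\lambda''$ vanishes on the exceptional blocks. Fix an ordinary block and restrict all vectors to it. There the remainder is $\lambda-\gamma\Omega$, where
\[
0\leq\gamma\leq(2L\ell+1)/p\leq1/(2L^3).
\]
By (R1), $\mu\nu\leq\lambda\leq L\mu\nu$ for some $\nu=\omega^i$. If $\mu=0$, then $\lambda=\Omega=0$ on the block, so assume $\mu>0$.

Let $m_j\geq0$ be the least number with $\omega^j\leq m_j\nu$, when such a number exists. It depends only on the block, $i$ and $j$. If $\mu_j>0$, then (R2) shows that $m_j$ exists and $\mu_jm_j\leq L^2\mu$. With sums taken over these $j$,
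\begin{equation}\label{eq:split}
\lambda-\gamma\Omega=(\lambda-\sigma\mu\nu)+\gamma\sum_j\mu_j(m_j\nu-\omega^j),
\end{equation}
where $\sigma=\gamma\sum_j\mu_jm_j/\mu\in[0,1/2]$. By Lemma \ref{lem:low}, each vector $m_j\nu-\omega^j\geq0$ is packed by one column that does not depend on $\lambda$.

The first term of \eqref{eq:split} vanishes outside the support of $\nu$. On that support it equals $\mu\nu\varphi(v)^2$, where
\[
v=\lambda^2/(\mu\nu)^2,\qquad\varphi(t)=(\sqrt t-\sigma)^{1/2}.
\]
The entries of $v$ lie in $[1,L^2]$. The function $\varphi$ is analytic for $\mathrm{Re}\,t>1/4$. It is bounded by $2L$ inside the ellipse with foci $1$ and $L^2$ that passes through $1/2$. After the foci are moved to $\pm1$, this ellipse has $\varrho\geq1+1/L$. Lemma \ref{lem:known}.2 therefore gives a polynomial $P$ of degree at most $g=\Oh(L\log(Lpb))$, with $g$ independent of $\sigma$, such that
\[
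|\varphi^2-P^2|\leq1/(p^2b)\quad\text{on }[1,L^2].
\]
Since $\mu\nu\leq\lambda\leq\Omega$, the error $h=\mu\nu(\varphi(v)^2-P(v)^2)$ satisfies \eqref{eq:h}.

The vector $v$ lies in a space of dimension at most $D$ that depends only on the block and on $i$. So $P(v)$ lies in the span of the products of at most $g$ basis vectors of that space. This span has dimension at most $(g+1)^D$. By Lemma \ref{lem:low}, $\mu\nu P(v)^2$ is packed by that many columns, which again do not depend on $\lambda$.

Let $M''$ concatenate the columns of Step 3 over all blocks and all $i,j$. Collecting the errors of the ordinary blocks in one vector $h$, we have shown that $M''$ packs $\lambda-\lambda'-\lambda''-h$. By Steps 1 and 2, $M'$ packs $\lambda'+\lambda''+h$. Thus $[M'\;M'']$ packs $\lambda$.

\textit{Size:} There are $b$ rows and at most
\[
Lp^2b\exp(\Oh(\sqrt{\log b}))+bL\big(L+(g+1)^D\big)
\]
columns. Both numbers are $\Os(\sqrt N)$, because $L$, $p$ and $g$ are $\Os(1)$.
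\end{Pro}

\section{Order Reduction of Minkowski Sums}\label{sec:sums}

\subsection{Ellipsoids of Bounded Axis Ratio}

\begin{Propos}[Bounded axis ratio]\label{prop:kappa}
A Minkowski sum of $N$ full-dimensional ellipsoids in $\R^n$ with axis ratios at most $\kappa$ has a representation with size $\Os(\sqrt N)$ and lifted dimension $\Os(N)$. The constants depend only on $n$ and $\kappa$.
\end{Propos}

\begin{Pro}
Let $\omega_k$ be the least singular value of $G_k$. Then $\|z\|\omega\leq\lambda(z)\leq\kappa\|z\|\omega$. Hence the weights are $(\lceil\kappa\rceil+1)$-regular, with no exceptional blocks. Apply Propositions \ref{prop:reg} and \ref{prop:conv}.
\end{Pro}

This covers time-varying systems whose transition matrices have bounded condition numbers and whose additive disturbances lie in ellipsoids of bounded axis ratio. The condition on transition matrices holds when a continuous-time system with bounded coefficients is sampled with $N$ steps on a fixed time interval.

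\subsection{Arbitrary Ellipses}

In the plane no assumption on the axes is needed. The weights are then distances to $N$ points, and we organize their different scales by ultrametrics.

A finite ultrametric space $(Y,d_Y)$ is the set of leaves of a rooted binary tree. We identify a node with the set of leaves below it. The tree can be chosen so that $d_Y(x,y)$ is the diameter of the smallest node containing $x$ and $y$. The next lemma adapts two standard arguments on trees, from \cite{linial} and \cite{frederickson}.

\begin{Lem}[Ultrametrics]\label{lem:ultra}
Let $|Y|\leq N$.
\begin{enumerate}
\item There are $\Oh(\log N)$ pairs of functions $u_j,v_j:Y\to\R_+$ with $d_Y(x,y)=\max_ju_j(x)v_j(y)$ for all $x,y$.
\item $Y$ can be partitioned into $\Oh(\sqrt N)$ blocks with $\Oh(\sqrt N)$ elements each. Every block has the form $U\setminus U'$, where $U$ is a node and $U'$ is empty or a node properly contained in $U$.
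\end{enumerate}
\end{Lem}

\begin{Pro}
1) We use induction, the case $|Y|=1$ being trivial. Descending from the root through larger children gives a node $Y_1$ with $|Y|/3\leq|Y_1|\leq2|Y|/3$. Put $Y_2=Y\setminus Y_1$. For $x\in Y_1$ and $y\in Y_2$, the distance $d_Y(x,y)=f(y)>0$ does not depend on $x$. For $x,x'\in Y_1$ and $y,y'\in Y_2$,
\begin{equation}\label{eq:cross}
d_Y(x,x')\,d_Y(y',y)\leq f(y)f(y').
\end{equation}
Indeed, the first factor is at most the smaller of $f(y),f(y')$, and the second is at most the larger.

Take pairs $(u_j,v_j)$ for $Y_1$ and $(u_j',v_j')$ for $Y_2$, padded with zeros to equal numbers. For each $j$, put
\[
a=\max_{x,y}\frac{u_j(x)v_j'(y)}{f(y)},\qquad a'=\max_{x',y'}\frac{u_j'(y')v_j(x')}{f(y')}.
\]
By \eqref{eq:cross}, $aa'\leq1$. So we can replace $(u_j,v_j)$ by $(\tau u_j,v_j/\tau)$, for a suitable $\tau>0$, to make both $a$ and $a'$ at most $1$. Joining $u_j$ with $u_j'$ and $v_j$ with $v_j'$ now gives pairs on $Y$ whose products never exceed $d_Y$. They attain $d_Y$ on $Y_1^2$ and $Y_2^2$. Two more pairs, $(\mathbf{1}_{Y_1},f\mathbf{1}_{Y_2})$ and its reverse, attain the remaining distances. The recursion has depth $\Oh(\log N)$.

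2) Let $b=\lceil\sqrt N\rceil$. Call a node large if it has more than $b$ leaves, and small otherwise. If the root is small, use one block. Otherwise, fewer than $N/b$ large nodes have no large child, because these nodes are disjoint. Their children are taken as blocks.

Fewer than $N/b$ nodes have two large children. So the nodes with exactly one large child form fewer than $2N/b$ descending paths. Cut each path into consecutive runs whose small children contain at most $2b$ leaves in total, and at least $b$ except in the last run. These leaves form the block $U\setminus U'$, where $U$ is the top node of the run and $U'$ is the large child of its bottom node. This gives at most $5N/b$ blocks in all.
\end{Pro}

\begin{Lem}[Distance weights]\label{lem:dist}
Let $\zeta_1,\dots,\zeta_N\in\mathbb C$ be distinct, and put $\Delta(\xi)=(|\xi-\zeta_k|)_{k=1}^N$ for $\xi\in\mathbb C$. The following hold with absolute constants.
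\begin{enumerate}
\item There are $\Oh(\log^2N)$ vectors $\omega^j\in\R^N_+$ such that each $\xi$ admits $\mu_j\geq0$ with
\[
\Delta(\xi)\leq\max_j\mu_j\omega^j\leq\Oh(\log N)\,\Delta(\xi).
\]
\item The set $\{\Delta(\xi):\xi\in\mathbb C\}$ is $\Oh(\log^2N)$-regular.
\end{enumerate}
\end{Lem}

\begin{Pro}
Apply Lemma \ref{lem:known}.3 repeatedly with $\epsilon=1/\log_2(2N)$. Each application removes at least half of the remaining points. This partitions the points into $\Oh(\log N)$ sets $Y$. Each has an ultrametric with $|x-y|\leq d_Y(x,y)\leq K|x-y|$, where $K=\Oh(\log N)$.

Fix $Y$ and $\xi$. Let $y_0\in Y$ be nearest to $\xi$, and put
\[
\delta=|\xi-y_0|,\qquad\psi(y)=\max\{\delta,d_Y(y_0,y)\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:psi}
|\xi-y|\leq2\psi(y)\leq4K|\xi-y|,\qquad y\in Y.
\end{equation}
By Lemma \ref{lem:ultra}.1, $\psi$ is a maximum of nonnegative multiples of $\mathbf{1}_Y$ and of the $v_j$. Extending these vectors by zero and collecting them over all $Y$ proves 1). It also gives (R2) for any choice of exceptional blocks.

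For (R1), use the blocks of Lemma \ref{lem:ultra}.2 in every $Y$. Add two vectors to the list of $\omega^j$. One is $\mathbf{1}$. The other is $f$, defined on a block $U\setminus U'$ by $f(y)=d_Y(U',y)$, and by $f=0$ if $U'$ is empty.

Declare $U\setminus U'$ exceptional if it contains $y_0$, or if
\begin{equation}\label{eq:exc}
y_0\in U'\quad\text{and}\quad\diam\,U'<\delta<\diam\,U,
\end{equation}
where diameters refer to $d_Y$. The nodes containing $y_0$ form a chain. So two disjoint blocks with $y_0\in U_1'\cap U_2'$ satisfy $U_1\subseteq U_2'$ or $U_2\subseteq U_1'$. Hence at most one block of $Y$ satisfies \eqref{eq:exc}, and there are $\Oh(\log N)$ exceptional blocks in all.

On an ordinary block there are three cases. If $y_0\notin U$, then $\psi$ is constant. If $y_0\in U'$ and $\delta\geq\diam\,U$, then $\psi=\delta$. If $y_0\in U'$ and $\delta\leq\diam\,U'$, then $\psi=f$. In each case (R1) follows from \eqref{eq:psi}.
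\end{Pro}

\begin{Theo}[Sums of ellipses]\label{thm:plane}
Every Minkowski sum of $N$ ellipses in $\R^2$, with segments allowed, has a representation with size $\Os(\sqrt N)$ and lifted dimension $\Os(N)$. The constants are absolute.
\end{Theo}

\begin{Pro}
Center the summands, discard those with $G_k=0$, and merge homothetic ones. After a rotation, the coefficient $a_k^2$ of $z_1^2$ in $\|G_k^Tz\|^2$ is positive for every $k$. Factoring this nonnegative quadratic form gives
\[
\lambda_k(z)=|z_2|\,a_k\,|z_1/z_2-\zeta_k|,\qquad z_2\neq0,
\]
with $a_k>0$ and $\zeta_k\in\mathbb C$. The $\zeta_k$ are distinct because no two summands are homothetic. By Lemma \ref{lem:dist}.2, these weights are $\Oh(\log^2N)$-regular. Apply Proposition \ref{prop:reg} with $D=3$, and then Proposition \ref{prop:conv}.
\end{Pro}

\begin{Coro}[Polygons and planar systems]\label{cor:poly}
Every convex $N$-gon has size $\Os(\sqrt N)$, with an absolute constant. Moreover, let
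\[
\mathcal X_{k+1}=\mathcal A_k\mathcal X_k\oplus\mathcal B_k\mathcal U_k\subset\R^2
\]
with arbitrary matrices. Suppose that each of $\mathcal X_0,\mathcal U_0,\mathcal U_1,\dots$ is an ellipsoid or a polytope with at most $v$ vertices. Then $s(\mathcal X_N)=\Os(\sqrt N)$, with a constant depending only on $v$.
\end{Coro}

\begin{Pro}
Rotate the polygon so that no edge is vertical. Add to its leftmost vertex the segments $[0,g]$, where $g$ ranges over the edge vectors of the upper boundary, and a long downward segment. This sum contains the polygon, and has the same horizontal range and upper boundary. Treat the lower boundary in the same way. The polygon is the intersection of the two sums, so Theorem \ref{thm:plane} applies. Finally, $\mathcal X_N$ is the sum of at most $N+1$ ellipses and one polygon with at most $v(N+1)$ vertices.
\end{Pro}

\subsection{Lower Bounds}

The following consequence of known results shows that the preceding bounds for ellipsoids have the optimal exponent. The degree computation is of the kind used in \cite{nie}.

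\begin{Propos}[Optimality]\label{prop:lower}
Let $\mathcal S\subset\R^n$ be the Minkowski sum of a nonempty polytope and $N$ ellipsoids of dimension at least two, no two of which are homothetic. Every representation of $\mathcal S$ with size $s$ and lifted dimension $m$ satisfies
\[
s\geq c\sqrt N,\qquad(n+m)\log s\geq cN,
\]
where $c>0$ is absolute.
\end{Propos}

\begin{Pro}
By translating and restricting to the span, assume that the origin is interior to $\mathcal S$. The forms $q_k(z)=\|G_k^Tz\|^2$ are positive semidefinite of rank at least two, so they are irreducible in $\R[z]$. They are pairwise non-proportional, so no nonempty product of distinct $q_k$ is a square in $\R(z)$. Their square roots therefore generate a Galois extension of degree $2^N$, whose automorphisms change the signs independently.

On some open ball, the support function of $\mathcal S$ is analytic and has the form $h(z)=a^Tz+\sum_k\sqrt{q_k(z)}$. No nontrivial sign change fixes it. Hence every nonzero polynomial $F(z,t)$ with $F(z,h(z))=0$ on an open subset of this ball has degree at least $2^N$.

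If $f\neq0$ has degree $d$ and vanishes on the boundary $\{h=1\}$ of the polar, then $F=t^df(z/t)$ is such a polynomial. Lemma \ref{lem:known}.4 gives the first bound.

Next, $t\leq h(z)$ holds iff some feasible point $(x,y)$ of the LMI satisfies $z^Tx\geq t$. Feasibility is expressed by principal minors of degree at most $s$, and $s\geq2$ because $\mathcal S$ is bounded. By Lemma \ref{lem:known}.5, the set $\{t\leq h(z)\}$ is described by finitely many nonzero polynomials of degree $s^{\Oh(n+m)}$. One of them vanishes on an open piece of the graph of $h$ over the ball. Thus $s^{\Oh(n+m)}\geq2^N$.
\end{Pro}

\begin{Rema}
Every sum of $N$ pairwise non-homothetic, nondegenerate ellipses in the plane therefore has least size $N^{1/2+o(1)}$. Any representation of it with size polynomial in $N$ has lifted dimension $\Omega(N/\log N)$. In this sense Theorem \ref{thm:plane} attains the best exponents for both complexity measures of \cite{wang} at once.
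\end{Rema}

\section{Reachable Sets of Time-Invariant Systems}\label{sec:lti}

Consider the dynamics
\begin{equation}\label{eq:lti}
\mathcal X_{k+1}=\mathcal A\mathcal X_k\oplus\mathcal B\,\mathcal U,
\end{equation}
where $\mathcal A\in\R^{n\times n}$, $\mathcal B\in\R^{n\times n_u}$, and $\mathcal U$ is a full-dimensional ellipsoid in $\R^{n_u}$. The summands $\mathcal A^k\mathcal B\,\mathcal U$ may be flat or have exponentially growing axis ratios, so Proposition \ref{prop:kappa} does not apply.

For each nonzero modulus $\rho$ of an eigenvalue, let $V_\rho$ consist of the real vectors in the sum of the generalized eigenspaces of $\mathcal A^T$ for the eigenvalues of modulus $\rho$. We use the following condition.
\begin{enumerate}
\item[(C)] For each such $\rho$, either all eigenvalues of modulus $\rho$ are real, or $\mathcal B^T$ is injective on $V_\rho$.
\end{enumerate}
It holds for every $\mathcal B$ if the spectrum of $\mathcal A$ is real, and for every $\mathcal A$ if $\mathrm{rank}\,\mathcal B=n$. Neither stability nor diagonalizability is required.

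\begin{Theo}[Time-invariant systems]\label{thm:lti}
Assume (C), and let $\mathcal X_0$ be a spectrahedral shadow. Then the set $\mathcal X_N$ in \eqref{eq:lti} has a representation with size $\Os(\sqrt N)$ and lifted dimension $\Os(N)$. The constants depend on $\mathcal A$, $\mathcal B$, $\mathcal U$ and $\mathcal X_0$.
\end{Theo}

\begin{Pro}
After a translation and an invertible change of input coordinates, which preserves (C), $\mathcal U$ is the unit ball. The set $\mathcal A^N\mathcal X_0$ and the summands with $k<n$ add only a constant to both complexity measures. Split the other summands by the parity of $k$. By Propositions \ref{prop:reg} and \ref{prop:conv}, it suffices to show for large $N$ that the weights
\[
\lambda_k(z)=\|\mathcal B^T(\mathcal A^T)^kz\|,\qquad n\leq k<N,
\]
with $k$ of fixed parity, are $(\log N)^{\Oh(1)}$-regular. All constants below are independent of $z$ and $N$.

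\textit{Step 1 (modes).} Let $z_\rho$ be the spectral component of $z$ in $V_\rho$. The component for the eigenvalue zero contributes nothing when $k\geq n$. We claim that there are polynomials $q_\rho$, nonnegative on $\R$ and of degree at most $2n$, such that $a_\rho(k)=\rho^k\sqrt{q_\rho(k)}$ satisfies
\begin{equation}\label{eq:mode}
c_1a_\rho(k)\leq\|\mathcal B^T(\mathcal A^T)^kz_\rho\|\leq c_2a_\rho(k)
\end{equation}
with constants $0<c_1\leq c_2$.

Write $(\mathcal A^T)^kz_\rho=\sum_{|\gamma|=\rho}\gamma^kp_\gamma(k)$, where $p_\gamma$ is a polynomial of degree less than $n$ with values in the generalized eigenspace of $\gamma$. If all these $\gamma$ are real, then fixing the parity makes $\rho^{-k}\mathcal B^T(\mathcal A^T)^kz_\rho$ a polynomial. We take its squared norm as $q_\rho$. Otherwise $\mathcal B^T$ is injective on $V_\rho$, and equivalence of norms gives \eqref{eq:mode} with $q_\rho=\sum_\gamma\|p_\gamma\|^2$.

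Discard the moduli with $q_\rho\equiv0$. If none remains, then $\lambda(z)=0$ and there is nothing to prove.

\textit{Step 2 (exceptional blocks).} Let $b=\lceil\sqrt N\rceil$. Form blocks of $b$ consecutive indices of the given parity, the last block possibly shorter. Each block spans a real interval of length at most $2b$. Put $K=2nc_2/c_1$. Declare a block exceptional if its interval contains a real number $t$ such that
\begin{enumerate}
\item[(i)] $t$ is within distance $2b$ of a complex root of some $q_\rho$, or
\item[(ii)] $a_\rho(t)/a_{\rho'}(t)\in[1/K,K]$ for some $\rho\neq\rho'$.
\end{enumerate}
There are at most $2n^2$ roots, so (i) affects $\Oh(1)$ blocks. The real numbers that fail (i) form $\Oh(1)$ intervals. On each of them,
\[
\frac{d}{dt}\log\frac{a_\rho(t)}{a_{\rho'}(t)}=\log\frac{\rho}{\rho'}+\Oh(1/b).
\]
For large $N$ this derivative is bounded away from zero. For each pair of moduli, (ii) then holds only on a subinterval of length $\Oh(1)$. So there are $\Oh(1)$ exceptional blocks.

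\textit{Step 3 (regularity).} On the interval of an ordinary block, continuity shows that one $a_\rho$ exceeds $K$ times each of the others throughout. By \eqref{eq:mode},
\begin{equation}\label{eq:dom}
\frac{c_1}{2}\max_\rho a_\rho(k)\leq\lambda_k(z)\leq nc_2\max_\rho a_\rho(k)
\end{equation}
on that block. The upper bound holds on all blocks. Since (i) fails on an ordinary block, the distance to each root varies there by a factor of at most $2$. Hence $\sqrt{q_\rho}$ varies by a factor of at most $2^n$. This proves (R1) with the fixed vectors $(\rho^k)_k$.

Finally, $a_\rho(k)$ is a positive multiple of $\rho^k\prod_i|k-\xi_i|^{1/2}$, where the $\xi_i$ are the at most $2n$ roots of $q_\rho$. Apply Lemma \ref{lem:dist}.1 to the points $\zeta_k=k$, once for each root. Square roots and products of maxima of nonnegative vectors are again such maxima. So $\max_\rho a_\rho$ is within a factor $(\log N)^{\Oh(1)}$ of a maximum of nonnegative multiples of the vectors
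\[
\big(\rho^k(\omega^{j_1}_k\cdots\omega^{j_r}_k)^{1/2}\big)_k,\qquad0\leq r\leq2n.
\]
There are $(\log N)^{\Oh(1)}$ of these vectors, and they do not depend on $z$. Together with \eqref{eq:dom}, this proves (R2).
\end{Pro}

\begin{Coro}[Almost every multi-input system]\label{cor:generic}
Let $n,n_u\geq2$, and let $\mathcal X_0$ be a nonempty polytope. For Lebesgue almost every pair $(\mathcal A,\mathcal B)$ in \eqref{eq:lti}, there are $c,C>0$ such that
\[
c\sqrt N\leq s(\mathcal X_N)\leq\sqrt N\exp\big(C\sqrt{\log N}\big),\quad\forall\,N\geq2.
\]
\end{Coro}

\begin{Pro}
Again assume that $\mathcal U$ is the unit ball. Almost every $\mathcal A$ is invertible and has simple eigenvalues whose moduli agree only within conjugate pairs. Then $\dim V_\rho\leq2\leq n_u$. So almost every $\mathcal B$ has rank at least two and satisfies (C), and Theorem \ref{thm:lti} gives the upper bound.

If two summands are homothetic, then $\mathcal A^j\mathcal B\mathcal B^T(\mathcal A^T)^j$ and $\mathcal B\mathcal B^T$ are linearly dependent for some $j\geq1$. For each $j$ this is an algebraic condition on the pair. It fails for $\mathcal A=\mathrm{diag}(1,\dots,n)$ and the matrix $\mathcal B$ of ones, so it defines a null set. Outside the union of these sets, Proposition \ref{prop:lower} gives the lower bound.
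\end{Pro}

\section{State Estimation with Polytopic Disturbance and Ellipsoidal Noise}\label{sec:se}

Set-membership estimation alternates Minkowski sums with intersections, and the formulas in \cite{wang} give size $\Oh(N)$ after $N$ steps. We show that this order cannot be improved in general. The example realizes the familiar repeated-squaring LMI (see \cite{sturm}) in a fixed state dimension.

Consider the system
\begin{equation}\label{eq:se}
\begin{aligned}
x_{k+1}&=\begin{bmatrix}1&0&0\\0&0&1\\0&0&0\end{bmatrix}x_k+\begin{bmatrix}0\\0\\1\end{bmatrix}w_k,\\
y_k&=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix}x_k+v_k,
\end{aligned}
\end{equation}
with $|w_k|\leq1$, $\|v_k\|\leq1$ and $x_0\in\{(a,0,a):0\leq a\leq1\}$.

\begin{Propos}[Linear growth in SE]\label{prop:se}
Let $\mathcal X_N$ be the set of states $x_N$ of \eqref{eq:se} that are consistent with the measurements $y_1=\dots=y_N=(0,1)$. Then $s(\mathcal X_N)\geq N$.
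\end{Propos}

\begin{Pro}
The set $\mathcal X_N$ consists of the points $(a_0,a_{N-1},a_N)$ for which $a_0,\dots,a_N\in[0,1]$ and
\[
a_{k-1}^2+(a_k-1)^2\leq1,\qquad1\leq k\leq N.
\]
It is compact, and $a_N=0$ forces $a_0=0$. The choice $a_k=a^{2^k}$ is feasible for every $a\in[0,1]$.

Let $s\leq s(\mathcal X_N)$ be the least size of an LMI whose solution set has $\mathcal X_N$ as an affine image. Since $\mathcal X_N$ is bounded, the image point is determined by the value of the matrix pencil. Thus $\mathcal X_N=\pi(\mathcal L\cap\mathbb{S}^s_+)$ for an affine subspace $\mathcal L$ and an affine map $\pi=(\pi_1,\pi_2,\pi_3)$. The subspace $\mathcal L$ contains a positive definite matrix. Otherwise the feasible matrices would have a common kernel vector, and $s$ could be decreased.

The set $\mathcal L\cap\mathbb{S}^s_+$ is bounded. If not, it has a nonzero recession direction $R\succeq0$, along which $\pi$ is constant. Relax the LMI by requiring positive semidefiniteness only on $\ker R$. A matrix in $\mathcal L$ that is positive definite on $\ker R$ becomes feasible after adding a large multiple of $R$. Such matrices are dense in the relaxed set, and $\mathcal X_N$ is closed. So the smaller LMI has the same image, a contradiction.

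Put $\mathcal L_0=\{Y\in\mathcal L:\pi_3(Y)=0\}$. The set $\mathcal L_0\cap\mathbb{S}^s_+$ is nonempty, and $\pi_1$ vanishes on it. Choose feasible matrices $Y_a$ with $\pi_1(Y_a)=a$ and $\pi_3(Y_a)=a^{2^N}$. Then $\mathrm{dist}(Y_a,\mathcal L_0)=\Oh(a^{2^N})$. Lemma \ref{lem:known}.6 gives
\[
a=\pi_1(Y_a)=\Oh\big(a^{2^{N-s}}\big),\qquad a\to0^+.
\]
Hence $s\geq N$.
\end{Pro}

\section{Conclusion}

Sizes need not add under repeated Minkowski sums. Exact representations of size $N^{1/2+o(1)}$ exist for all sums of $N$ ellipses in the plane, for bounded axis ratios in a fixed dimension, and for time-invariant systems with ellipsoidal inputs that satisfy (C). The exponent is optimal for non-homothetic summands of dimension at least two. Measurement updates can restore linear growth.

These results are asymptotic and concern the size of the LMI. The hidden factors are large, and we claim no saving in storage or solution time. It remains open whether the factor $\exp(\Oh(\sqrt{\log N}))$ can be removed, and whether the exponent $1/2$ holds for arbitrary sums of ellipsoids in a fixed dimension $n\geq3$.

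\end{document}
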